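# Statistical Privacy in Cloud-based Data-Driven Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseinalizadeh and Monshizadeh showed that a cloud can design a stabilizing controller from noisy data without uniquely identifying the open-loop or closed-loop matrices. We strengthen this non-uniqueness to statistical guarantees, for an honest cloud and any data that allow quadratic stabilization. We give two one-round schemes, and neither needs a bound on the input matrix or a hardness assumption. The first is lightweight and transmits no input data. For priors that are not too concentrated, it hides all but the rotation invariants of the experiment, up to an exponentially small guessing advantage. The second is $\varepsilon$-differentially private between *any* two such experiments of equal state dimension, for any prescribed $\varepsilon>0$, and its controller does not depend on $\varepsilon$. It needs exact arithmetic and nearly cubic local work, and it outsources only the roots of one polynomial.

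## I. Introduction

Cloud services let a plant with little computing power use optimization-based control design. When the design is data-driven, the uploaded trajectories usually determine the plant. The provider then holds a model that may be a trade secret and that can be used to construct stealthy attacks.

*Related studies:* Encrypted data-driven control [2] relies on computational hardness, while differentially private control [3] typically gives up performance. Immersion-based coding [4] avoids this loss by running a specially transformed algorithm on lifted signals. Among algebraic methods for a *known* model, [5] applies secret state, input and feedback transformations and measures privacy by the dimension of the set of remaining candidates. Such transformations are vulnerable to side knowledge [6]. The method in [7] perturbs a Riccati equation without changing its solution, which the cloud therefore learns.

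For an *unknown* model, the closest work is [1]. Its Theorem 2 masks the inputs by a random feedback transformation and perturbs the returned gain using a known bound on $\|B_\star\|$. With $n$ states, $m$ inputs and $T$ samples, the local cost is $\mathcal O(m(n+m)T)$. Privacy there means that $A_\star$, $B_\star$ and $A_\star+B_\star K_\star$ are not uniquely determined. However, the states are sent in the clear. From clean data the cloud recovers $\operatorname{im}B_\star$, as well as $\eta A_\star=\eta(A_\star+B_\star K_\star)$ for every row vector $\eta$ with $\eta B_\star=0$. If it knows the excitation signal, it recovers the whole plant.

This work keeps the assumptions of [1], except for the bound on $\|B_\star\|$, and controls the *distribution* of what the cloud sees. The contributions are as follows:

1. We show that the outsourced optimization needs no input data, and that no feasible instance is lost by withholding them.
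2. We obtain a scheme that is perfectly secret across the feedback transformations used in [1]. It also hides the state coordinates up to guessing advantage $\varepsilon$, at an extra cost $\mathcal O(nT\log(\kappa/\varepsilon))$. Here $\kappa$ measures how far the prior is from rotation invariance (Theorem 1).
3. We obtain, in exact arithmetic and at a higher local cost, a scheme whose message distribution varies by at most a factor $e^{\varepsilon}$ over all feasible experiments with $n$ states (Theorem 2). It needs no prior, adjacency relation or conditioning bound.

A mask by system isomorphisms, as in [1] and [5], cannot have the last property for any finite $\varepsilon$, because its message determines the isomorphism class.

Several ingredients are borrowed. The Lyapunov matrix was separated from the gain in [9], and safe perturbations of data-driven gains are studied in [10]. Largest solutions and invariant subspaces are classical in Riccati theory [11], [12]. Deriving secrecy from a spectral gap follows [13], [14]; see [15] for outsourced matrix products over finite fields. Kac's walk was proposed as a fast, conjecturally pseudorandom matrix in [16]. The second scheme is an instance-hiding scheme in the spirit of [17]. It combines Tschirnhaus transformations, a power-sum bound of Turán type [18] and a Lattès map [19].

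*Notation:* We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\succ$ and $\succeq$ for the Loewner order, and $\star$ for a block given by symmetry. The variable $P$ is always symmetric. An *operation* is an exact arithmetic operation, a comparison, a root of a positive number, or a uniform or Gaussian draw.

*Organization:* Section II gives the preliminaries and the problem. Sections III and IV present the two schemes. Section V contains examples, Section VI concludes, and the Appendix proves the main technical result.

## II. Preliminaries and Problem setup

### A. Preliminaries

Let $X_0,X_1\in\mathbb R^{n\times T}$, $U_0\in\mathbb R^{m\times T}$ and $\Theta\succeq0$. A pair $(A,B)$ is *consistent* if $D=X_1-AX_0-BU_0$ satisfies $DD^\top\preceq\Theta$. Define

$$
W=\begin{bmatrix}X_1\\X_0\end{bmatrix},\qquad E_1=\begin{bmatrix}I_n\\0\end{bmatrix},\qquad E_2=\begin{bmatrix}0\\I_n\end{bmatrix},
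$$

$$
H(P)=WW^\top+E_1(P-\Theta)E_1^\top,\qquad N(P)=H(P)-E_2PE_2^\top,
$$

$$
\Pi(P)=\begin{bmatrix}H(P)&\star\\U_0W^\top&U_0U_0^\top\end{bmatrix},\qquad
M(P,K)=\Pi(P)-\begin{bmatrix}E_2\\K\end{bmatrix}P\begin{bmatrix}E_2\\K\end{bmatrix}^\top .
$$

We call $K$ *admissible* if $M(P,K)\succ0$ for some $P\succ0$.

**Lemma 1.** Let $\begin{bmatrix}X_0\\U_0\end{bmatrix}$ have full row rank and let a consistent pair exist. Some gain stabilizes all consistent pairs with a common quadratic Lyapunov function if and only if an admissible gain exists. Every admissible gain does so.

*Proof.* The equivalence is [8, Thm. 1] after a Schur complement. For the last claim, multiply $M(P,K)\succ0$ by $[\,I\ \ {-A}\ \ {-B}\,]$ and its transpose. This gives $P-(A+BK)P(A+BK)^\top\succ\Theta-DD^\top\succeq0$. ∎

Let $Q_k$ be a product of $k$ independent rotations of $\mathbb R^n$, each by a uniform angle in a uniformly chosen coordinate plane. This is Kac's walk. For $n=1$, set $Q_k=1$. Let $Q_\infty$ be Haar distributed on $SO(n)$.

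**Lemma 2.** For $b\in L^2(SO(n))$, the function $Q\mapsto \mathbb E\,b(Q_kQ)-\mathbb E\,b(Q_\infty)$ has $L^2$ norm at most $e^{-k/(2n)}\|b\|_{L^2}$.

*Proof.* Let $n\ge2$. The one-step operator is an average of orthogonal projections, so it is positive semidefinite. Its spectral gap on $L^2(SO(n))$ is $\frac{n+2}{2n(n-1)}\ge\frac1{2n}$ by [20]. ∎

We also use the following facts from computer algebra.

- Modulo a complex polynomial of degree $d$, a product takes $\mathcal O(d\log d)$ operations. An inverse or a greatest common divisor takes $\mathcal O(d^2)$ [21].
- The Frobenius form of a $d\times d$ matrix and a similarity to it can be computed in $\mathcal O(d^3)$ operations [22]. The form has $\mathcal O(d)$ nonzero entries. Hence the characteristic polynomial, and the value at the matrix of any polynomial of degree at most $d$, also take $\mathcal O(d^3)$ operations.

### B. Problem setup

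Consider the system

$$x(t+1)=A_\star x(t)+B_\star u(t)+d(t),$$

where $A_\star$ and $B_\star$ are unknown and $B_\star$ has full column rank. The columns of $X_0$, $X_1$, $U_0$ and $D_0$ are $x(t)$, $x(t+1)$, $u(t)$ and $d(t)$ for $0\le t<T$. The designer knows the first three matrices and a bound $\Theta$, which is $\Delta\Delta^\top$ in [1]. Clean data correspond to $\Theta=0$.

**Assumption 1.** The matrix $\begin{bmatrix}X_0\\U_0\end{bmatrix}$ has full row rank, and $D_0D_0^\top\preceq\Theta$.

**Assumption 2.** An admissible gain exists.

*Remark 1.* By Lemma 1, Assumption 2 is necessary for quadratic stabilization even without privacy. It follows from the feasibility hypothesis of [1, Thm. 2], whose program quadratically stabilizes a superset of the feedback-transformed consistent pairs.

The designer applies a pre-processing mechanism $f_0$ and sends the result, called the *view*, to Cloud. Cloud runs an algorithm $f_1$. A post-processing mechanism $f_2$, which has access to the data and the keys, turns the answer into a gain $K_\star$.

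**Assumption 3.** Cloud runs $f_1$ correctly. It knows all three mechanisms, but not the designer's random draws. Its computing power is unlimited.

An *experiment* is a tuple $\omega=(A_\star,B_\star,X_0,X_1,U_0,\Theta)$ satisfying Assumptions 1 and 2.

**Problem 1.** Design $f_0$, $f_1$ and $f_2$ such that $A_\star+B_\star K_\star$ is Schur stable for every experiment, and bound what any estimator can infer from the view about $A_\star$, $B_\star$ and $A_\star+B_\star K_\star$.

## III. Preserving privacy with a lightweight designer

We first remove the inputs from the outsourced problem. We then mask the states.

### A. Stabilization without transmitting the inputs

The matrix $N(P)$ does not involve $U_0$. The inputs enter the constraint $\Pi(P)\succ0$, which is monotone in $P$. This suggests asking Cloud for the largest $P$ that the states allow. Consider the semidefinite programs

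$$
P_+=\arg\max\{\operatorname{tr}P: N(P)\succeq0\},\qquad
\nu=\max_{t,P}\{t: N(P)\succeq tI,\ P\succeq tI\}. \tag{1}
$$

**Proposition 1.** Under Assumption 2, the following hold:

(i) The set $\{P:N(P)\succeq0\}$ has a largest element, which is the unique maximizer $P_+$. Moreover, $\operatorname{rank}N(P_+)=n$.

(ii) $\Pi(P_+)\succ0$, and $\nu$ is attained and positive.

*Proof of (i):* Choose $P^\circ\succ0$ and $K^\circ$ with $M(P^\circ,K^\circ)\succ0$. The leading block of this matrix is $N(P^\circ)$, so $N(P^\circ)\succ0$. Write

$$N(P)=\begin{bmatrix}N_{11}+P&N_{12}\\N_{12}^\top&N_{22}-P\end{bmatrix}.$$

As in [11], set $P^{(0)}=N_{22}$ and $P^{(j+1)}=N_{22}-N_{12}^\top(N_{11}+P^{(j)})^{-1}N_{12}$.

Suppose that $P^{(j)}\succeq P$ for every feasible $P$, which is true for $j=0$. Then $N_{11}+P^{(j)}\succeq N_{11}+P^\circ\succ0$. Replacing the first block of $N(P)$ by $N_{11}+P^{(j)}$ preserves semidefiniteness, and a Schur complement gives $P^{(j+1)}\succeq P$.

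The recursion is order preserving and $P^{(1)}\preceq P^{(0)}$. Hence the sequence decreases to a limit that dominates every feasible $P$. At the limit, the first block of $N$ is positive definite and its Schur complement is zero. The limit is therefore feasible, and $N$ has rank $n$ there.

*Proof of (ii):* We have $\Pi(P_+)\succeq\Pi(P^\circ)\succeq M(P^\circ,K^\circ)\succ0$. The matrix $P^\circ$ is feasible in the second program for some $t>0$, and the feasible points with $t\ge0$ form a compact set. ∎

Put $\alpha=\|P_+\|$ and $c=3\alpha(1+\alpha/\nu)$. Since $\Pi(P_+)\succ0$, we can define

$$
\begin{aligned}
L&=U_0W^\top H(P_+)^{-1}, & \Gamma\Gamma^\top&=U_0U_0^\top-LWU_0^\top,\\
J&=\Gamma^{-1}LE_1, & \ell&=\max\{\|J\|_F,\ c^{-1/2}\},
\end{aligned}\tag{2}
$$

where $\Gamma$ is the Cholesky factor. The matrix $P_+$ does not certify admissibility, because $N(P_+)$ is singular. It nevertheless yields a whole neighborhood of admissible gains.

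**Proposition 2.** Under Assumption 2, for every $\Upsilon\in\mathbb R^{m\times n}$ with $\|\Upsilon\|\le1$, the following gain is admissible:

$$K=LE_2+\frac{1}{c\ell}\,\Gamma\Upsilon. \tag{3}$$

*Proof.* Let $P_1$ attain $\nu$. Set $Y=P_+-P_1$, $\theta=1/(c\ell^2)\in(0,1]$ and $P_\theta=P_+-\theta Y$. Then

$$0\preceq Y\preceq\alpha I,\qquad 0\prec P_\theta\preceq\alpha I,\qquad N(P_\theta)=(1-\theta)N(P_+)+\theta N(P_1)\succeq\theta\nu I.$$

Let $\delta=\Upsilon/(c\ell)$, so that $\|\delta\|\le\theta\ell$. The congruence by $\begin{bmatrix}I&0\\-\Gamma^{-1}L&\Gamma^{-1}\end{bmatrix}$ takes $\Pi(P_+)$ to $\operatorname{diag}(H(P_+),I)$. It takes $M(P_\theta,K)$ to

$$
\begin{bmatrix}N(P_\theta)&\theta E_1YJ^\top-E_2P_\theta\delta^\top\\ \star&I-\theta JYJ^\top-\delta P_\theta\delta^\top\end{bmatrix}.
$$

Since $E_1^\top E_2=0$, the off-diagonal block has squared norm at most $2\theta^2\alpha^2\ell^2$. The smallest eigenvalue of the Schur complement of $N(P_\theta)$ is thus at least

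$$
1-\theta\alpha\ell^2-\theta^2\alpha\ell^2-\frac{2\theta\alpha^2\ell^2}{\nu}\ \ge\ 1-\frac{2\alpha(1+\alpha/\nu)}{c}=\frac13 .
$$

Hence $M(P_\theta,K)\succ0$. ∎

### B. Preserving privacy for the open-loop and closed-loop systems

Fix an integer $k\ge0$. The first scheme is as follows.

- **$f_0$:** Draw $Q=Q_k$ and send $(QX_0,\,QX_1,\,Q\Theta Q^\top)$.
- **$f_1$:** Solve (1) for the received data. Return the corresponding $H(P_+)^{-1}$ and $c$.
- **$f_2$:** Undo the rotation and compute (2). Draw $\Xi\in\mathbb R^{m\times n}$ with independent standard Gaussian entries. Let $K_\star$ be (3) with $\Upsilon=\Xi/(1+\|\Xi\|_F)$.

A rotation acts on experiments by

$$Q\cdot\omega=(QA_\star Q^\top,\ QB_\star,\ QX_0,\ QX_1,\ U_0,\ Q\Theta Q^\top),$$

and on gains by $K\mapsto KQ^\top$. Given a prior $\pi$ for $\omega$, let $\bar\pi$ be the law of $Q_\infty\cdot\omega$. Define $\kappa=\|d\pi/d\bar\pi\|_{L^2(\bar\pi)}$, with $\kappa=\infty$ if there is no density. Rotation-invariant priors have $\kappa=1$.

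**Theorem 1.** Under Assumptions 1–3, the designer uses $\mathcal O(m(n+m)T+kT)$ operations, and the following hold:

(i) *Stability:* $K_\star$ is admissible, so $A_\star+B_\star K_\star$ is stable.

(ii) *Open-loop privacy:* Experiments with the same $(X_0,X_1,\Theta)$ have identically distributed views. Every plant $(A_\star+B_\star F,\,B_\star G)$ with $G$ invertible has such an experiment.

(iii) *Closed-loop privacy:* Even given $\omega$ and the view, $A_\star+B_\star K_\star$ takes each value with probability zero.

(iv) *Privacy of the state coordinates:* Let $\omega\sim\pi$ with $\kappa<\infty$. For all measurable $h$ and $\hat h$ with values in a countable set,

$$
\Big|\Pr\big[\hat h(Q_k\cdot\omega)=h(\omega,K_\star)\big]-\Pr\big[\hat h(Q_\infty\cdot\omega)=h(\omega,K_\star)\big]\Big|\le\kappa\,e^{-k/(2n)}. \tag{4}
$$

In (4), $h$ is any property of the plant, the data or the closed loop. The estimator $\hat h$ may use the view and also $U_0$. The second probability refers to an estimator that learns only the rotation orbit of $\omega$.

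*Proof of (i) and of the cost:* Let $\tilde Q=\operatorname{diag}(Q,Q)$. Rotating the data replaces $P_+$ by $QP_+Q^\top$ and leaves $\nu$ and $c$ unchanged. Cloud therefore returns $\tilde QH(P_+)^{-1}\tilde Q^\top$. The designer multiplies this on the left by $U_0(\tilde QW)^\top$ to obtain $L\tilde Q^\top$, and then undoes the $k$ rotations. Proposition 2 and Lemma 1 give (i).

Assumption 1 implies $T\ge n+m$. The rotations thus cost $\mathcal O(kT)$. Every other product or factorization has one dimension equal to $m$ and costs $\mathcal O(m(n+m)T)$.

*Proof of (ii):* The first claim is immediate from $f_0$. For the second, use the inputs $G^{-1}(U_0-FX_0)$. The states and disturbances are unchanged, and the rank condition is preserved. If $K$ is admissible for the original data, then $G^{-1}(K-F)$ is admissible for the new data, since the two matrices $M$ are congruent.

*Proof of (iii):* The matrix $\Upsilon$ has a density and is independent of $(\omega,Q)$. The map $\Upsilon\mapsto B_\star\Gamma\Upsilon$ is injective.

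*Proof of (iv):* By the proof of (i), $\xi=(\omega,K_\star)$ is independent of the key. Rotating $\omega$ by $Q$ multiplies $LE_1$ and $LE_2$ on the right by $Q^\top$, and it fixes $\Gamma$, $c$ and $\ell$. Also, $\Upsilon Q^\top$ has the law of $\Upsilon$. The conditional law of $K_\star$ given $\omega$ is therefore equivariant. Consequently, the law of $\xi$ has density $w=(d\pi/d\bar\pi)(\omega)$ with respect to the law $\bar\mu$ of $Q_\infty\cdot\xi$.

For $b\in L^2(\bar\mu)$, let $(\mathcal T_kb)(\xi)=\mathbb E\,b(Q_k\cdot\xi)$. Apply Lemma 2 to $Q\mapsto b(Q\cdot\xi)$, square, and integrate over $\xi$. This gives

$$\|(\mathcal T_k-\mathcal T_\infty)b\|\le e^{-k/(2n)}\|b\|\quad\text{in }L^2(\bar\mu).$$

The difference in (4) equals $\sum_j\langle w\mathbf 1_{h=j},(\mathcal T_k-\mathcal T_\infty)\mathbf 1_{\hat h=j}\rangle$. By the Cauchy–Schwarz inequality, used twice, its modulus is at most

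$$e^{-k/(2n)}\sum_j\|w\mathbf 1_{h=j}\|\,\|\mathbf 1_{\hat h=j}\|\le e^{-k/(2n)}\kappa. \qquad ∎$$

*Remark 2.* The choice $k=\lceil2n\ln(\kappa/\varepsilon)\rceil$ makes (4) at most $\varepsilon$. The cost then has the same order as in [1] whenever $\ln(\kappa/\varepsilon)=\mathcal O(m)$. For every $k$, our view can be generated from the view in [1]. Hence it never reveals more about the plant, under any prior. We do not claim that the neighborhood (3) is the largest possible.

*Remark 3.* With $\mathcal O((n+m)^2T)$ operations, the prior can be dispensed with. Let $C_0$ be the Cholesky factor of $X_0X_0^\top$. Run the scheme in the coordinates $C_0^{-1}x$ with a Haar orthogonal key, and multiply the resulting gain on the right by $C_0^{-1}$. If the states are first multiplied by an invertible $V$, the new factor $C_0'$ makes $(C_0')^{-1}VC_0$ orthogonal, and the key absorbs this matrix. The law of the view is then exactly invariant under all linear state, input and feedback transformations.

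## IV. Preserving privacy for the entire experiment

The first scheme reveals the inner products of the state samples, and these carry information on the eigenvalues of $A_\star$. We now hide such invariants as well. We first reduce the computation of $P_+$ to the roots of a polynomial, and then mask those roots.

### A. Reduction to a polynomial

Let $R_\pm=(X_1\pm X_0)(X_1\pm X_0)^\top-\Theta$. Direct multiplication gives

$$
\begin{bmatrix}I&I\\I&-I\end{bmatrix}N(P)\begin{bmatrix}I&I\\I&-I\end{bmatrix}
=\begin{bmatrix}R_+&(X_1+X_0)(X_1-X_0)^\top-\Theta+2P\\\star&R_-\end{bmatrix}.
$$

Taking $P=P^\circ$ shows that $R_+\succ0$. Let $C$ be its Cholesky factor, and define

$$Z(P)=C^{-1}\big((X_1+X_0)(X_1-X_0)^\top-\Theta+2P\big)C^{-\top}, \tag{5}$$

$$
R=C^{-1}R_-C^{-\top},\qquad S=2C^{-1}(X_0X_1^\top-X_1X_0^\top)C^{-\top},\qquad \Phi=\begin{bmatrix}0&I\\R&S\end{bmatrix}.
$$

Then $Z(P)-Z(P)^\top=S$, and $N(P)$ is congruent to $\operatorname{diag}\big(I,\,R-Z(P)^\top Z(P)\big)$.

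**Proposition 3.** Let Assumption 2 hold, and let $\chi$ be the characteristic polynomial of $\Phi$. Then $\chi$ has no roots on the imaginary axis. If $\chi_+$ is its monic factor containing the roots in the right half-plane, with multiplicities, then

$$\ker\chi_+(\Phi)=\operatorname{im}\begin{bmatrix}I\\Z(P_+)\end{bmatrix}. \tag{6}$$

*Proof.* Write $Z=Z(P_+)$. Since $N(P_+)$ has rank $n$, we have $R=Z^\top Z=Z^2-SZ$. Hence

$$
\Phi\begin{bmatrix}I\\Z\end{bmatrix}=\begin{bmatrix}I\\Z\end{bmatrix}Z,\qquad
\chi(s)=\det(s^2I-sS-R)=\det(sI+Z^\top)\det(sI-Z).
$$

The matrix $Y=Z-Z(P^\circ)$ is symmetric and positive semidefinite. From $N(P^\circ)\succ0$ we obtain

$$0\prec R-(Z-Y)^\top(Z-Y)=Z^\top Y+YZ-Y^2 .$$

If $Zv=\lambda v$ with $v\ne0$, it follows that $2\operatorname{Re}(\lambda)\,v^*Yv>0$, so $\operatorname{Re}\lambda>0$. Thus $\chi$ has no imaginary roots and $\chi_+(s)=\det(sI-Z)$.

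The factors $\chi_+$ and $\chi/\chi_+$ are coprime, so the kernel in (6) has dimension $n$. It contains the right-hand side by the Cayley–Hamilton theorem. ∎

### B. Masking the roots

Without knowing the roots $\lambda_i$ of a polynomial, one can compute the polynomial whose roots are $q(\lambda_i)$. We need a random $q$ for which these values have nearly the same joint law for every input polynomial. The difficulty is that the $\lambda_i$ may be arbitrarily large or close together, while the work must not depend on this. The next result is proved in the Appendix.

**Proposition 4.** For each $d\ge2$ there is an absolutely continuous probability law $\mathcal P_d$ on $\mathbb C^d$ with the following property. Let $\varepsilon\in(0,1]$, and let $p$ be any monic complex polynomial of degree $d$ with distinct roots $\lambda_1,\dots,\lambda_d$. From the coefficients of $p$, one can sample a polynomial $q$ of degree less than $d$ such that

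$$
\Big(1-\frac\varepsilon3\Big)\mathcal P_d(\mathcal E)\le\Pr\big[(q(\lambda_1),\dots,q(\lambda_d))\in\mathcal E\big]\le\Big(1+\frac\varepsilon3\Big)\mathcal P_d(\mathcal E) \tag{7}
$$

for every Borel set $\mathcal E$. The sampling takes $\mathcal O\big((d^3+d\log(1/\varepsilon))\log d\big)$ operations.

Let $d=2n$. The second scheme is as follows.

- **$f_0$:** Compute $\Phi$ and $\chi$. Multiply $\chi/\gcd(\chi,\chi')$ by as many of the factors $s-\mathrm i,\ s-2\mathrm i,\dots$ as are needed to reach degree $d$. Call the result $p$; its roots are distinct by Proposition 3. Sample $q$ as in Proposition 4, and send the coefficients of $\prod_{i=1}^d(z-q(\lambda_i))$.
- **$f_1$:** Return the roots $z_1,\dots,z_d$ of the received polynomial.
- **$f_2$:** Read the roots of $p$ from the polynomials $\gcd(p,q-z_i)$. Form $\chi_+$, and obtain $P_+$ from (6) and (5). Set $K_\star=LE_2$ with $L$ as in (2).

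**Theorem 2.** Let Assumptions 1–3 hold, let $\varepsilon\in(0,1]$, and let Cloud return exact roots. The designer uses

$$\mathcal O\Big((n+m)^2T+\big(n^3+n\log(1/\varepsilon)\big)\log(2n)\Big)$$

operations, with an absolute implied constant, and the following hold:

(i) *Stability:* With probability one, $K_\star$ equals the gain (3) with $\Upsilon=0$. It does not depend on $\varepsilon$, and $A_\star+B_\star K_\star$ is stable.

(ii) *Open-loop privacy:* For any two experiments $\omega,\omega'$ with the same $n$, and every Borel set $\mathcal V$ of views,

$$\Pr[\text{view}\in\mathcal V\mid\omega]\le e^{\varepsilon}\Pr[\text{view}\in\mathcal V\mid\omega']. \tag{8}$$

The plants, the trajectories, $\Theta$, $m$ and $T$ may all differ.

(iii) *Closed-loop privacy:* Take any prior on experiments with $n$ states and any event $\mathcal A$ determined by $\omega$ and $A_\star+B_\star K_\star$. Whenever $\Pr[\text{view}\in\mathcal V]>0$,

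$$e^{-\varepsilon}\Pr[\mathcal A]\le\Pr[\mathcal A\mid\text{view}\in\mathcal V]\le e^{\varepsilon}\Pr[\mathcal A].$$

*Proof of (i) and of the cost:* By (7) and the absolute continuity of $\mathcal P_d$, the values $q(\lambda_i)$ are almost surely distinct. The polynomials $\gcd(p,q-z_i)$ are then exactly the linear factors of $p$. Repeated division of $\chi$ by these factors gives $\chi_+$. Proposition 3 shows that $f_2$ recovers $P_+$. Proposition 2 and Lemma 1 give stability.

Forming $\Phi$ and $L$ costs $\mathcal O((n+m)^2T)$. The message is obtained by Newton's identities from the sums $\sum_iq(\lambda_i)^j$ for $j\le d$. These take $d$ products modulo $p$, as explained in the Appendix. Computing $\chi$, the greatest common divisors, $\chi_+(\Phi)$ and its kernel costs $\mathcal O(d^3)$. Proposition 4 accounts for the rest.

*Proof of (ii):* The view is a fixed function of $(q(\lambda_1),\dots,q(\lambda_d))$. Apply (7) to both experiments and use $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon\le e^\varepsilon$.

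*Proof of (iii):* By (i), the closed-loop matrix is almost surely a function of $\omega$, so $\mathcal A$ is determined by $\omega$. We may assume $\Pr[\mathcal A]>0$. Averaging (8) shows that $\Pr[\text{view}\in\mathcal V\mid\mathcal A]/\Pr[\text{view}\in\mathcal V]$ lies in $[e^{-\varepsilon},e^\varepsilon]$. Bayes' rule completes the proof. ∎

*Remark 4.* The prior in (iii) is arbitrary, so it may incorporate any side knowledge about the experiment, such as $U_0$ or $B_\star$. In particular, the view rules out no experiment with $n$ states. Observations of the plant after deployment are not part of the view.

*Remark 5.* Theorem 2 is not a lightweight scheme in the sense of [1]. Cloud performs the only step that is not a finite sequence of operations, but approximate root finding is cheap. In floating-point practice, a designer who can afford $f_0$ can usually run an iterative Riccati solver instead. What the theorem provides is an operation count independent of the size, conditioning and feasibility margin of the data. We neither analyze rounding errors nor prove that this count is unattainable without Cloud. When the local budget is that of [1], Theorem 1 is the applicable result.

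## V. Case study

### A. A scalar plant

Let $A_\star=2$, $B_\star=1$ and $\Theta=1/2$, with

$$X_0=[\,1\ \ 0\,],\qquad X_1=[\,0\ \ 1\,],\qquad U_0=[\,-2\ \ 1\,].$$

Then $N(P)=\operatorname{diag}(1/2+P,\,1-P)$, so $P_+=1$, $\nu=1/2$ and $c=9$. The designer finds $L=[\,2/3\ \ {-2}\,]$, $\Gamma=1/\sqrt3$ and $\ell=2/\sqrt3$. Formula (3) certifies every gain with $|K+2|\le1/18$, without any bound on $B_\star$. Every scalar plant $(a,b)$ with $b\neq0$ produces the same view under the inputs $(-a/b,\,1/b)$.

In the second scheme, $\chi(s)=s^2-1$ and $Z(P)=(4P-1)/3$. Equation (6) gives $Z(P_+)=1$, so again $P_+=1$ and $K_\star=-2$.

### B. A known excitation signal

Let $n\ge3$ and $\Theta=0$, and suppose that Cloud knows a fixed input sequence $U_0$. Let $A_\star$, $B_\star$ and $x(0)$ have independent standard Gaussian entries, conditioned on Assumptions 1 and 2. Under the scheme of [1], Cloud solves $X_1=A_\star X_0+B_\star U_0$ and obtains the plant exactly.

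For the first scheme, this prior has $\kappa=1$. The rotation $\operatorname{diag}(-1,1,-1,1,\dots,1)$ reverses the $(1,2)$ entries of $A_\star$ and $A_\star+B_\star K_\star$, which are almost surely nonzero. Given the rotation orbit, each of their signs is therefore a fair coin. By (4), Cloud guesses either sign with probability at most $1/2+e^{-k/(2n)}$.

## VI. Conclusion

We gave two schemes that outsource stabilization to an honest cloud whenever the data allow quadratic stabilization. The first keeps the designer lightweight, withholds the inputs, and hides the state coordinates for priors with finite $\kappa$. The second hides the entire experiment to any prescribed level $\varepsilon$, in exact arithmetic and with nearly cubic local work. It remains open whether (8) can be achieved at the cost of the first scheme, and what precision a digital implementation of the second would need.

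## VII. Appendix: proof of Proposition 4

We compute with polynomials modulo $p$. Since the roots are distinct, $a\mapsto(a(\lambda_1),\dots,a(\lambda_d))$ identifies the residues with $\mathbb C^d$, and products and inverses act componentwise. Put $\operatorname{Tr}a=\sum_ia(\lambda_i)$. Newton's identities give $\operatorname{Tr}s^j$ for $j\le2d-2$ in $\mathcal O(d^2)$ operations. Each trace then costs $\mathcal O(d)$. Below, $c_1,c_2,\dots$ are absolute constants.

**Lemma 3.** In $\mathcal O(d^3\log d)$ operations one can compute residues $a_1,\dots,a_d$ such that $V=[a_k(\lambda_i)]_{i,k}$ satisfies

$$\|V\|\le2d,\qquad|\det V|\ge2^{-2d^2},\qquad\|V^{-1}\|\le2^{3d^2}. \tag{9}$$

*Proof.* We construct $a_k$ and auxiliary residues $b_k$ for $k=1,\dots,d$. Choose $a_k\ne0$ satisfying the $k-1$ linear equations $\operatorname{Tr}(b_ja_k)=0$ for $j<k$.

The traces of $a_k,a_k^2,\dots,a_k^d$ are not all zero. Otherwise Newton's identities would give $\prod_i(z-a_k(\lambda_i))=z^d$, and hence $a_k=0$. Rescale $a_k$ so that

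$$\max_{1\le t\le d}|\operatorname{Tr}a_k^t|^{1/t}=1.$$

Take a maximizing $t$ and set $b_k=a_k^{t-1}$. Then $|\operatorname{Tr}(b_ka_k)|=1$.

The elementary symmetric functions $e_j$ of the values of $a_k$ satisfy

$$je_j=\sum_{t=1}^j(-1)^{t-1}e_{j-t}\operatorname{Tr}a_k^t,\qquad e_0=1.$$

By induction, $|e_j|\le1$. Cauchy's root bound gives $|a_k(\lambda_i)|\le2$, and so $|b_k(\lambda_i)|\le2^d$. With $V'=[b_k(\lambda_i)]_{i,k}$, we get $\|V\|\le2d$ and $\|V'\|\le d2^d\le4^d$.

The matrix $(V')^\top V=[\operatorname{Tr}(b_ja_k)]_{j,k}$ is triangular, with diagonal entries of modulus one. Thus $|\det V|=1/|\det V'|\ge2^{-2d^2}$. Finally, $\|V^{-1}\|\le\|V\|^{d-1}/|\det V|\le2^{3d^2}$.

Each stage uses $\mathcal O(d)$ products and traces. Forming the new linear equation and updating a basis of the solution space costs $\mathcal O(d^2)$. ∎

*Proof of Proposition 4:* Let $\wp$ be the Weierstrass function of the square lattice $\Lambda$ for which $(\wp')^2=4\wp^3-4\wp$. It has degree two on the torus $\mathbb T=\mathbb C/\Lambda$, and

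$$\wp''=6\wp^2-2,\qquad\wp(2u)=\psi(\wp(u)),\qquad\psi(y)=\frac{(y^2+1)^2}{4y(y^2-1)}.$$

Let $\mathcal P_d$ be the image under $\wp$, applied componentwise, of the uniform law on $\mathbb T^d$. It is absolutely continuous.

*Step 1: the sampler.* Draw independent standard complex Gaussians $g_k$, and set

$$q_0=\sum_{k=1}^dg_ka_k,\qquad q_{j+1}=\psi(q_j)\bmod p.$$

Output $q=q_r$, where $r$ is chosen in Step 3. Each $q_0(\lambda_i)$ has a density, so almost surely no denominator vanishes. Store $q_j$ as a fraction $a/b$ and use the update

$$(a,b)\mapsto\big((a^2+b^2)^2,\ 4ab(a^2-b^2)\big).$$

This needs $\mathcal O(r)$ products and one final inverse.

*Step 2: lifting to the torus.* The vector $y=(q_0(\lambda_i))_i=Vg$ has density $f(y)=\pi^{-d}|\det V|^{-2}\exp(-\|V^{-1}y\|^2)$. By (9),

$$f(y)\le2^{4d^2}\prod_ie^{-|y_i|^2/(4d^2)},\qquad\|\nabla f(y)\|\le2^{6d^2+1}\|y\|f(y). \tag{10}$$

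For the analysis only, choose each $u_i$ independently and uniformly from the two solutions of $\wp(u_i)=y_i$. Then $q(\lambda_i)=\wp(2^ru_i)$, and $u\in\mathbb T^d$ has density

$$\varphi(u)=2^{-d}f\big(\wp(u_1),\dots,\wp(u_d)\big)\prod_i|\wp'(u_i)|^2 .$$

Put $\rho_i=1+|y_i|$. We have $|\wp'(u_i)|\le2\rho_i^{3/2}$, $|\wp''(u_i)|\le6\rho_i^2$ and $\|y\|\le\prod_i\rho_i$. Away from the poles of $\wp$, the product rule and (10) give

$$\varphi(u)+\|\nabla\varphi(u)\|\le c_1^d\,2^{10d^2}\prod_i\rho_i^6\,e^{-|y_i|^2/(4d^2)}.$$

Each factor in the product is at most $c_2d^6$, and it tends to zero as $u_i$ approaches a pole. Hence $\varphi$, extended by zero at the poles, is Lipschitz on $\mathbb T^d$ with constant at most $2^{c_3d^2}$. This bound does not depend on $p$.

*Step 3: equidistribution.* Let $\varphi_r(u)$ be the average of $\varphi(u+t)$ over $t\in(2^{-r}\Lambda/\Lambda)^d$. Multiplication by $2^r$ is a $4^{rd}$-fold covering of $\mathbb T^d$ with Jacobian $4^{rd}$. The density of the random point $2^ru$, evaluated at $2^rv$, is therefore $\varphi_r(v)$.

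The function $\varphi_r$ has the same Lipschitz bound as $\varphi$, and it is periodic with respect to $2^{-r}\Lambda^d$. Its mean over a period cell is the uniform density $\bar\varphi=\operatorname{area}(\mathbb T)^{-d}$. A cell has diameter at most $c_4\sqrt d\,2^{-r}$. It follows that

$$\sup_{v}\Big|\frac{\varphi_r(v)}{\bar\varphi}-1\Big|\le2^{c_5d^2-r}.$$

Choose $r=\lceil c_5d^2+\log_2(3/\varepsilon)\rceil$. The law of $2^ru$ then lies between $1-\varepsilon/3$ and $1+\varepsilon/3$ times the uniform law. Applying $\wp$ componentwise gives (7). The total cost is $\mathcal O(d^3\log d+rd\log d)$, as claimed. ∎
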